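# A short proof of the sublevel representation of epi-Lipschitz sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A short and self-contained proof is given of the theorem of Czarnecki and Thibault which characterizes epi-Lipschitz sets in normed spaces through the signed distance function. That function is written as an infimum over the balls contained in the set, and the epi-Lipschitz property allows these balls to be translated and enlarged. The local characterization is obtained for an arbitrary set at any boundary point belonging to it, without the topological assumption of the original statement. The global representation of nonempty closed proper subsets follows.

**Keywords** Epi-Lipschitz set · Signed distance function · Inscribed ball · Sublevel set · Clarke subdifferential

**Mathematics Subject Classification** 49J52 · 49J53

## 1 Introduction

Let $S$ be a subset of a real normed space $X$, whose open and closed balls are written $B(a,r)$ and $B[a,r]$. Following Rockafellar [9,10], $S$ is called *epi-Lipschitz at $\bar x\in S$ in the direction $\bar v\in X$* when there are reals $\varepsilon,\rho>0$ such that

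$$\big(S\cap B(\bar x,2\varepsilon)\big)+tB[\bar v,\rho]\subset S\quad\text{for all } t\in\,]0,\varepsilon[. \tag{1.1}$$

These directions form the *interior tangent cone* $I(S;\bar x)$. The set is *epi-Lipschitz at $\bar x$* when this cone is nonempty, and *epi-Lipschitz* when that happens at each of its points. For $\emptyset\ne S\ne X$, the *signed distance function* is

$$\Delta_S:=d_S-d_{S^c},$$

where $S^c:=X\setminus S$ and $d_A$ is the distance to a set $A$.

Czarnecki and Thibault related the two notions through the Clarke directional derivative and subdifferential, whose definitions are recalled in Sect. 2.

**Theorem 1.1** [6, Theorem 3.1] *Let $\bar x\in S\cap\operatorname{bdry}S$, and suppose that $U\cap\operatorname{int}(\operatorname{cl}S)\subset S$ for some neighbourhood $U$ of $\bar x$. Then a nonzero vector $\bar v$ belongs to $I(S;\bar x)$ exactly when $\Delta_S^o(\bar x;\bar v)<0$, and $S$ is epi-Lipschitz at $\bar x$ exactly when $0\notin\partial\Delta_S(\bar x)$.*

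They deduced that a nonempty closed set $S\neq X$ is epi-Lipschitz if and only if $S=\{g\le0\}$ for a Lipschitz function $g$ with $0\notin\partial g(x)$ on $\operatorname{bdry}S$, and that $g=\Delta_S$ is then a valid choice [6, Theorem 3.2]. In finite dimensions this representation goes back to Cornet and Czarnecki [3]. For closed sets in Banach spaces, its necessity is due to Ćwiszewski and Kryszewski [4] and its sufficiency to Czarnecki and Gudovich [5]. As reported in [6], those three proofs pass through the local description of $S$ as the epigraph of a Lipschitz function.

The proof in [6], the most direct one known to us, starts from (1.1). Its main task is to show that $\Delta_S$ decreases at a linear rate along $\bar v$. It first studies the closure, the interior and the complement of an epi-Lipschitz set. It then obtains one estimate outside $S$ and another inside $S$, and joins them at a point where the boundary is crossed.

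The present paper replaces all these steps by one observation. If a ball $B[a,r]$ lies in $S$ near $\bar x$, then (1.1) puts the larger ball $B[a+t\bar v,r+t\rho]$ in $S$. Moreover, once the radius $r=0$ is allowed, the balls contained in $S$ determine $\Delta_S$ on both sides of the boundary by a single formula. This gives

$$\Delta_S(x+t\bar v)\le\Delta_S(x)-t\rho$$

for $x$ near $\bar x$ and small $t>0$, whether or not the boundary is crossed. We also find that the assumption on $\operatorname{int}(\operatorname{cl}S)$ in Theorem 1.1 can be dropped.

Several ingredients have earlier sources. Describing a set by its inscribed balls is the idea behind Blum's medial axis transform [2], and we claim no novelty for the elementary formula (2.5) below. Monotonicity of a distance function along a direction is obtained by translating almost nearest points in [6, proof of Theorem 3.1, Claim 1]. Ball and Zarnescu [1, proof of Proposition 3.1] obtain it by translating an inscribed ball, for bounded domains of class $C^0$ in $\mathbb R^m$, and they mention that Iwaniec and Onninen also noted this monotonicity. The two translation arguments treat one side of the boundary at a time and do not by themselves give a rate. Our proof of the easy implication follows that of [6, Proposition 3.1].

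Section 2 contains the facts needed about $\Delta_S$. The local and global theorems are proved in Sect. 3, with no appeal to any result from the literature. The last section recovers the description of the Clarke normal cone.

## 2 Metric properties of the signed distance function

In all that follows, $X$ is a real normed space, not necessarily complete, with dual $X^*$. For a function $g:X\to\mathbb R$ which is Lipschitz near $\bar x$, the *Clarke directional derivative* and the *Clarke subdifferential* are

$$g^o(\bar x;v):=\limsup_{t\downarrow0,\ x\to\bar x}\frac{g(x+tv)-g(x)}{t},\qquad \partial g(\bar x):=\{x^*\in X^*:\langle x^*,\cdot\rangle\le g^o(\bar x;\cdot)\}.$$

By the very definition of $\partial g(\bar x)$,

$$0\notin\partial g(\bar x)\iff g^o(\bar x;v)<0\ \text{ for some }v\in X. \tag{2.1}$$

Closed balls may have radius zero, with $B[a,0]=\{a\}$. For $r\ge0$ and $s>0$ one has

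$$B[a,r]+B[b,s]=B[a+b,r+s]. \tag{2.2}$$

Indeed, the inclusion $\subset$ is the triangle inequality. For the other one, write $a+b+h$, where $\|h\|\le r+s$, as the sum of $a+\frac{r}{r+s}h$ and $b+\frac{s}{r+s}h$.

Let $\emptyset\ne S\ne X$. The function $\Delta_S$ equals $-d_{S^c}$ on $S$ and $d_S$ on $S^c$, so

$$\{\Delta_S<0\}\subset S\subset\{\Delta_S\le0\}. \tag{2.3}$$

The next lemma is classical (see Hiriart-Urruty [8]). We include its proof to keep the argument self-contained.

**Lemma 2.1** *If $\emptyset\ne S\ne X$, then $\Delta_S$ is $1$-Lipschitz on $X$.*

*Proof* Distance functions are $1$-Lipschitz, so only a pair $x\in S^c$, $y\in S$ needs to be considered. The segment $[x,y]$ is connected, hence it contains a point $z\in\operatorname{bdry}S=\operatorname{cl}S\cap\operatorname{cl}S^c$. Then

$$0\le\Delta_S(x)-\Delta_S(y)=d_S(x)+d_{S^c}(y)\le\|x-z\|+\|z-y\|=\|x-y\|.\qquad\square$$

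We can now express $\Delta_S$ through the balls contained in $S$.

**Proposition 2.1** *Let $S$ be a subset of $X$ with $\emptyset\ne S\ne X$.*

(a) *If $r\ge0$ and $B[a,r]\subset S$, then*

$$\Delta_S(x)\le\|x-a\|-r\quad\text{for all }x\in X. \tag{2.4}$$

(b) *If $\bar x\in\operatorname{bdry}S$, $\varepsilon>0$ and $x\in B(\bar x,\varepsilon)$, then*

$$\Delta_S(x)=\inf\big\{\|x-a\|-r\ :\ a\in X,\ r\ge0,\ B[a,r]\subset S\cap B(\bar x,2\varepsilon)\big\}. \tag{2.5}$$

*Proof* In (a) we have $\Delta_S(a)=-d_{S^c}(a)\le-r$, and Lemma 2.1 gives (2.4).

In (b), the infimum is at least $\Delta_S(x)$ by (a). For the reverse inequality, note that $d_S(x)$ and $d_{S^c}(x)$ are both at most $\|x-\bar x\|<\varepsilon$.

- If $d_{S^c}(x)=0$, take $r=0$ and points $a\in S\cap B(x,\varepsilon)$ with $\|x-a\|\to d_S(x)$.
- If $d_{S^c}(x)>0$, take $a=x$ and radii $0\le r<d_{S^c}(x)$ with $r\to d_{S^c}(x)$.

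In either case the balls $B[a,r]$ lie in $S\cap B(x,\varepsilon)\subset S\cap B(\bar x,2\varepsilon)$, and $\|x-a\|-r\to\Delta_S(x)$. $\square$

## 3 Local and global sublevel representations

We begin with the passage from a function to a set. The argument of [6, Proposition 3.1] ends with a strict inequality, so it applies to every set lying between $\{g<0\}$ and $\{g\le0\}$. In view of (2.3), this is why no topological assumption will be needed in Theorem 3.1.

**Proposition 3.1** *Let $S\subset X$ and $\bar x\in S$. Let $g:X\to\mathbb R$ be Lipschitz with constant $L>0$ on a neighbourhood $W$ of $\bar x$, and suppose that*

$$\{g<0\}\subset S\subset\{g\le0\}.$$

*If $g^o(\bar x;\bar v)<0$, then $\bar v\in I(S;\bar x)$. More precisely, each $\rho>0$ with $g^o(\bar x;\bar v)<-L\rho$ satisfies (1.1) for some $\varepsilon>0$.*

*Proof* Given such a $\rho$, choose $\varepsilon>0$ so small that, for all $x\in B(\bar x,2\varepsilon)$ and $t\in\,]0,\varepsilon[$,

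$$g(x+t\bar v)<g(x)-L\rho t\quad\text{and}\quad x+tB[\bar v,\rho]\subset W.$$

If in addition $x\in S$ and $v\in B[\bar v,\rho]$, then

$$g(x+tv)\le g(x+t\bar v)+L\rho t<g(x)\le0,$$

so $x+tv\in S$. $\square$

The local theorem comes next. It contains Theorem 1.1.

**Theorem 3.1** *Let $S$ be any subset of a real normed space $X$ and let $\bar x\in S\cap\operatorname{bdry}S$.*

(a) *One has $I(S;\bar x)=\{\bar v\in X:\Delta_S^o(\bar x;\bar v)<0\}$.*

(b) *The condition $0\notin\partial\Delta_S(\bar x)$ is necessary and sufficient for $S$ to be epi-Lipschitz at $\bar x$.*

*Proof* Since $S$ has a boundary point, $\emptyset\ne S\ne X$. If $\Delta_S^o(\bar x;\bar v)<0$, then $\bar v\in I(S;\bar x)$ by Proposition 3.1, which applies to $g=\Delta_S$ thanks to (2.3) and Lemma 2.1.

Conversely, suppose that (1.1) holds, and fix $x\in B(\bar x,\varepsilon)$ and $t\in\,]0,\varepsilon[$. For every ball $B[a,r]\subset S\cap B(\bar x,2\varepsilon)$ with $r\ge0$, (2.2) and (1.1) give

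$$B[a+t\bar v,\,r+t\rho]=B[a,r]+tB[\bar v,\rho]\subset S.$$

Applying (2.4) to this larger ball at the point $x+t\bar v$, we get

$$\Delta_S(x+t\bar v)\le\|x-a\|-r-t\rho.$$

By (2.5), taking the infimum over the balls $B[a,r]$ yields

$$\Delta_S(x+t\bar v)\le\Delta_S(x)-t\rho. \tag{3.1}$$

Hence $\Delta_S^o(\bar x;\bar v)\le-\rho<0$, which proves (a). Assertion (b) follows from (a) and (2.1). $\square$

No constant is lost in either direction, so the proof also determines the value of the derivative.

**Corollary 3.1** *Let $S\subset X$, $\bar x\in S\cap\operatorname{bdry}S$ and $\bar v\in I(S;\bar x)$. Then*

$$-\Delta_S^o(\bar x;\bar v)=\sup\{\rho>0:\text{(1.1) holds for some }\varepsilon>0\}.$$

*Proof* By (3.1), every $\rho$ in this set is at most $-\Delta_S^o(\bar x;\bar v)$. By Proposition 3.1 with $g=\Delta_S$ and $L=1$, the set contains every positive $\rho<-\Delta_S^o(\bar x;\bar v)$. $\square$

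For closed sets we now obtain the global representation, which is [6, Theorem 3.2].

**Theorem 3.2** *For a closed subset $S$ of a real normed space $X$ with $\emptyset\ne S\ne X$, the three conditions below are equivalent:*

(a) *$S$ is epi-Lipschitz;*

(b) *$S=\{g\le0\}$ for some Lipschitz function $g:X\to\mathbb R$ satisfying $0\notin\partial g(x)$ at each $x\in\operatorname{bdry}S$;*

(c) *$S=\{\Delta_S\le0\}$, and $0\notin\partial\Delta_S(x)$ at each $x\in\operatorname{bdry}S$.*

*The equivalence remains true if $g$ is only required to be locally Lipschitz in* (b).

*Proof* As $S$ is closed, it contains its boundary, and $\Delta_S=d_S>0$ on $S^c$. So (a) implies (c) by (2.3) and Theorem 3.1(b). Lemma 2.1 shows that (c) implies (b).

Assume (b), with $g$ locally Lipschitz. By (2.1) and Proposition 3.1, $S$ is epi-Lipschitz at each boundary point. At an interior point $\bar x$, (1.1) holds with $\bar v=0$, $\rho=1$ and any $\varepsilon>0$ such that $B(\bar x,3\varepsilon)\subset S$. This gives (a). $\square$

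## 4 Application to the Clarke normal cone

The proofs of the representation theorems are now complete. We add a derivation of the normal cone formula [6, Corollary 3.1], to show that it also requires no study of the tangent cones of $S^c$.

For $\bar x\in S$, the *Clarke tangent cone* is $T(S;\bar x):=\{v\in X:d_S^o(\bar x;v)\le0\}$, and the *Clarke normal cone* $N(S;\bar x)$ is its negative polar. Two classical facts, valid in any normed space, are used in this section only.

- If $I(S;\bar x)\ne\emptyset$, then $T(S;\bar x)=\operatorname{cl}I(S;\bar x)$ (Rockafellar [10]).
- If $g$ is Lipschitz near $\bar x$, then $g^o(\bar x;\cdot)$ is continuous and sublinear, and it is the support function of the nonempty weak-$*$ compact convex set $\partial g(\bar x)$ (see Clarke [7, Sect. 2.1], where the proofs do not use completeness).

**Proposition 4.1** *If $S\subset X$ is epi-Lipschitz at $\bar x\in S\cap\operatorname{bdry}S$, then*

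$$T(S;\bar x)=\{v\in X:\Delta_S^o(\bar x;v)\le0\}\quad\text{and}\quad N(S;\bar x)=\mathbb R_+\partial\Delta_S(\bar x),$$

*where $\mathbb R_+=[0,+\infty[$.*

*Proof* Put $p:=\Delta_S^o(\bar x;\cdot)$ and $K:=\partial\Delta_S(\bar x)$. By Theorem 3.1, $I(S;\bar x)=\{p<0\}$, so we may fix $\bar v$ with $p(\bar v)=-1$. If $p(v)\le0$, then $p(v+s\bar v)<0$ for all $s>0$. The closure of $\{p<0\}$ is therefore $\{p\le0\}$, which is the first equality.

Thus $T(S;\bar x)$ is the negative polar of the convex cone $\mathbb R_+K$. By the bipolar theorem, it remains to check that this cone is weak-$*$ closed. Let a net $(\lambda_ix_i^*)$, with $\lambda_i\ge0$ and $x_i^*\in K$, converge weak-$*$ to $x^*$. Since $\langle x_i^*,\bar v\rangle\le-1$, we have $\lambda_i\le-\langle\lambda_ix_i^*,\bar v\rangle$, so $(\lambda_i)$ is eventually bounded. Along a subnet, $\lambda_i\to\lambda\ge0$ and $x_i^*\to y^*\in K$ weak-$*$. Hence $x^*=\lambda y^*\in\mathbb R_+K$. $\square$

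## References

1. Ball, J.M., Zarnescu, A.: Partial regularity and smooth topology-preserving approximations of rough domains. arXiv:1312.5156
2. Blum, H.: A transformation for extracting new descriptors of shape. In: Wathen-Dunn, W. (ed.) Models for the Perception of Speech and Visual Form, pp. 362–380. MIT Press, Cambridge (1967)
3. Cornet, B., Czarnecki, M.-O.: Smooth representations of epi-Lipschitzian subsets. Nonlinear Anal. **37**, 139–160 (1999)
4. Ćwiszewski, A., Kryszewski, W.: Equilibria of set-valued maps: a variational approach. Nonlinear Anal. **48**, 707–746 (2002)
5. Czarnecki, M.-O., Gudovich, A.N.: Representations of epi-Lipschitzian sets. Nonlinear Anal. **73**, 2361–2367 (2010)
6. Czarnecki, M.-O., Thibault, L.: Sublevel representations of epi-Lipschitz sets and other properties. Math. Program., Ser. B **168**, 555–569 (2018)
7. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
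8. Hiriart-Urruty, J.-B.: Tangent cones, generalized gradients and mathematical programming in Banach spaces. Math. Oper. Res. **4**, 79–97 (1979)
9. Rockafellar, R.T.: Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$. Nonlinear Anal. **3**, 145–154 (1979)
10. Rockafellar, R.T.: Generalized directional derivatives and subgradients of nonconvex functions. Can. J. Math. **32**, 257–280 (1980)
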